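\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\NP}{\text{\normalfont NP}}
\newcommand{\coNP}{\text{\normalfont coNP}}
\newcommand{\feas}{\operatorname{feas}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\alt}{\operatorname{alt}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\cl}{\langle\Gamma\rangle}
\newcommand{\Alien}{\text{\normalfont$\Gamma$-\textbf{VCSP}(aliens)}}
\newcommand{\Back}{\text{\normalfont$r$-\textbf{VCSP}($\Gamma$-backdoor)}}
\newcommand{\SATv}{\text{\normalfont\textbf{SAT}(vars)}}
\newcommand{\HS}{\text{\normalfont$n$-\textbf{HS}(vertices)}}

\begin{document}

\title{A Preprocessing Dichotomy for Finite-Domain\\ Constraint Optimization with Few Alien Constraints}
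\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine for which hard and soft constraints over a fixed finite domain polynomial-time preprocessing can remove the well-structured part of a problem. An instance consists of an arbitrarily large network over a valued constraint language $\Gamma$, a cost bound, and $k$ arbitrary (``alien'') hard constraints of arity at most three. The language may be infinite and contain global constraints, provided that its members can be minimized in polynomial time under partial assignments. We introduce the \emph{order} of $\Gamma$ and prove that the problem has a kernel of size polynomial in $k$ if the order is finite, and otherwise has none unless $\NP=\coNP$. If the order is $d$ and costs are polynomially bounded integers, instances can be compressed to $O(k^{d+1})$ bits. For $d\ge2$ they cannot be compressed to $O(k^{d-\varepsilon})$ bits unless $\NP=\coNP$. The kernel rests on an extension of the theory of few subpowers from relations to cost functions. For finite languages the criterion is decidable, and a polynomial Turing kernel in any negative case would give one for CNF satisfiability parameterized by the number of variables. Assuming $\NP\ne\coNP$, we also classify the finite languages for which backdoor evaluation, in networks of any sufficiently large fixed arity, has a polynomial kernel.
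\end{abstract}

\section{Introduction}

Many constraint models consist of a large part that belongs to a tractable class and a small part that does not. One would like preprocessing to dispose of the large part, leaving an instance whose size is polynomial in the size of the small one. In the language of parameterized complexity, one asks for a \emph{polynomial kernel}.

Gaspers and Szeider~\cite{GS} studied this question for a range of reasoning problems. Subject to a complexity assumption, they ruled out polynomial kernels for the parameters induced width, backdoor size, loop cutset size and feedback width. They also found an exception: an \textsc{AtMost-NValue} constraint whose interval domains are interrupted by $k$ holes has a kernel with $O(k^2)$ variables. These results concern individual problems and do not tell us which property of the tractable part makes it removable. Their paper ends by asking whether Turing kernels can circumvent the lower bounds.

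A hole is one extra constraint imposed on a tractable model. We study this situation in general. We are given a network of hard and soft constraints from a language $\Gamma$ over a fixed finite domain, together with $k$ arbitrary hard constraints of arity at most three. Following Jonsson, Lagerkvist and Osipov~\cite{JLO}, we call the latter \emph{alien}. We associate with $\Gamma$ a number $\ord(\Gamma)$, its \emph{order}. Informally, this is the largest number of independent binary choices that a network over $\Gamma$ can make interact jointly. Our results are as follows.

\begin{enumerate}
\item Suppose that single constraints from $\Gamma$ can be minimized in polynomial time under partial assignments. If the order is finite, there is a polynomial kernel. Otherwise there is none, unless $\NP=\coNP$. Under the same assumption, for order $d\geq2$ and polynomially bounded integer costs, the best exponent of a compression lies between $d$ and $d+1$ (Theorem~\ref{thm:main}).
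\item If the soft constraints in $\Gamma$ have bounded arity, the order is finite exactly if $\Gamma$ has an edge polymorphism and a property that we call \emph{common minimizers} (Theorem~\ref{thm:criterion}). For finite $\Gamma$ this is decidable.
\item If $\Gamma$ is finite and has infinite order, there is no polynomial Turing kernel unless CNF satisfiability, parameterized by the number of variables, has one (Theorem~\ref{thm:turing}).
\item Let $\Gamma$ be finite and assume $\NP\ne\coNP$. In networks of any sufficiently large fixed arity, evaluating a strong backdoor into $\Gamma$ has a polynomial kernel exactly if infeasibility has witnesses of bounded size and the costs are trivial in a precise sense (Theorem~\ref{thm:backdoor}). This generalizes the lower bounds of~\cite{GS} for Horn and 2CNF backdoors.
\end{enumerate}

The closest earlier work is the theory of \emph{few subpowers}~\cite{BIMMVW,IMMVW}. It shows that the relations definable from a language of hard constraints all have short descriptions exactly if the language has an edge polymorphism. Kalampakas~\cite{Kal} computes such descriptions for constraints given by automata. For finite languages of hard constraints, the boundary in our first result follows quickly from this theory and the lower bounds of~\cite{DvM,FG}.

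The main new content is the treatment of costs, where edge polymorphisms do not suffice. Minimum cut has no hard constraints at all, yet its order is infinite. We prove that if the order is $d$, then the optimum of every network, as a function of any set of its variables, agrees with a polynomial of degree at most $d$ wherever it is finite (Theorem~\ref{thm:degree}). We then compute this polynomial by variable elimination, in polynomial time regardless of the induced width.

Jonsson et al.~\cite{JLO} classify the fixed-parameter tractability of satisfiability with alien constraints. Other kernelization classifications use the solution size~\cite{KW} or the total number of variables~\cite{JW,LW} as the parameter. In particular, Jansen and W{\l}odarczyk~\cite{JW} show that polynomial degree governs the compression of Boolean Max CSP. There the objective is a polynomial of bounded degree from the outset, whereas we must first minimize over an unbounded number of variables.

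\subsection*{Outline}
Section~\ref{sec:background} fixes notation, and Section~\ref{sec:tools} collects the tools for lower bounds. Section~\ref{sec:alien} proves the dichotomy. Sections~\ref{sec:finite} and~\ref{sec:backdoor} treat finite languages and backdoors, and Section~\ref{sec:conclusion} lists what remains open. The proof of one lemma is deferred to the appendix.

\section{Formal Background}\label{sec:background}

A \emph{compression} of size $g(k)$ maps, in deterministic polynomial time, an instance with parameter $k$ to an equivalent instance of some fixed problem that has at most $g(k)$ bits. If the target is the original problem, with the parameter written in unary, we speak of a \emph{kernel}. A \emph{polynomial Turing kernel} is a polynomial-time decision algorithm that may ask queries of length polynomial in $k$ to an oracle for some fixed problem. We write $[P]$ for the truth value, $0$ or $1$, of a statement $P$.

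\paragraph{Networks.}
Throughout, $D$ is a fixed finite domain containing $0$ and $1$. A \emph{cost function} is a map $f:D^r\to\mathbb Q\cup\{\infty\}$, and $\feas(f)$ is the set of points where it is finite. Cost functions with values in $\{0,\infty\}$ are \emph{hard} and are identified with relations. All others are \emph{soft}. A \emph{language} $\Gamma$ is a set of cost functions. A \emph{network} over $\Gamma$ is a set of variables with a list of constraints $f(v_1,\dots,v_r)$, where $f\in\Gamma$. Both variables and constraints may be repeated. The cost of an assignment is the sum of the values of the constraints, and the assignment is \emph{feasible} if its cost is finite.

We call $\Gamma$ \emph{effective} if its members have descriptions that can be recognized in polynomial time, and if, given the description of $f$ and values for some of its arguments, we can compute in polynomial time the minimum of $f$ over the other arguments. For hard global constraints this is the usual condition for polynomial-time complete propagation. We say that $\Gamma$ has \emph{small costs} if all finite values are integers whose absolute value is polynomially bounded in the length of the description. Finite languages are effective and, after scaling, have small costs.

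\paragraph{Expressibility.}
Let $\Gamma^+$ be $\Gamma$ together with the equality relation and all \emph{constants} $\{a\}$, $a\in D$. In a \emph{weighted} network each constraint is multiplied by a nonnegative rational, where $0\cdot\infty=\infty$. For such a network $I$ and a list $X$ of variables, possibly with repetitions, let $\opt_{I,X}(x)$ be the least cost of an assignment that gives $X$ the values $x$. The functions $\opt_{I,X}$ arising from weighted networks over $\Gamma^+$ are \emph{expressible}, and $\cl$ denotes the set of them. It is closed under sums, nonnegative rational multiples, fixing arguments, and minimizing over arguments. With $f$ it also contains $\feas(f)$.

\paragraph{Polymorphisms.}
By a \emph{polymorphism} of $\Gamma$ we mean an operation $g:D^m\to D$ that, applied coordinatewise, preserves $\feas(f)$ for every $f\in\Gamma^+$. Thus polymorphisms are idempotent and preserve all expressible relations. The set of $m$-ary polymorphisms, viewed as a relation with coordinate set $D^m$, is expressible: for each of the finitely many other operations, take one constraint that it violates, with weight zero.

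Let $\ell\ge2$. An \emph{$\ell$-cube operation} $g$ has one argument for every nonzero $s\in\{0,1\}^\ell$ and satisfies
\[
g\bigl((a_{s_i})_{s\ne\mathbf 0}\bigr)=a_0\qquad\text{for all } 1\le i\le\ell \text{ and } a_0,a_1\in D.
\]
An \emph{$\ell$-edge operation} has arity $\ell+1$ and returns $a$ on $(b,b,a,\dots,a)$, on $(b,a,b,a,\dots,a)$, and on every tuple that differs from $(a,\dots,a)$ in a single position $i\ge4$. A language has an $\ell$-cube polymorphism if and only if it has an $\ell$-edge polymorphism~\cite{BIMMVW}.

\section{Tools for Kernel Lower Bounds}\label{sec:tools}

A \emph{polynomial parameter transformation} is a polynomial-time many-one reduction that increases the parameter at most polynomially. It transfers polynomial compressions and polynomial Turing kernels from the target problem to the source problem.

We use two source problems. $\SATv$ is CNF satisfiability parameterized by the number of variables. $\HS$ asks whether an $n$-uniform hypergraph has a hitting set of at most a given size, and its parameter is the number $\nu$ of vertices.

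\begin{theorem}[\cite{DvM,FG}]\label{thm:tool}
Let $n\ge2$ and $0<\varepsilon<n$. Unless $\NP=\coNP$, the problem $\HS$ has no compression of size $O(\nu^{n-\varepsilon})$, and $\SATv$ has no polynomial compression.
\end{theorem}

Dell and van Melkebeek~\cite{DvM} proved this assuming $\NP\not\subseteq\coNP/\mathrm{poly}$. The weaker assumption comes from applying a theorem of Fomin and Golovach~\cite[Theorem~4]{FG} to their composition. The conjecture of Hermelin et al.~\cite{HKSWW} implies that $\SATv$ has no polynomial Turing kernel either.

Our second tool turns any disagreement between two cost functions into clauses of unbounded width. A \emph{conflict} is a pair $(h_0,h_1)$ of cost functions of the same arity that are finite at some common point but have no common minimizer. A \emph{star} of the conflict is a function of Boolean variables of the form $\min_y\sum_{i=1}^N h_{\ell_i}(y)$, where each $\ell_i$ is a literal or a truth value.

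\begin{lemma}\label{lem:star}
Fix a conflict $(h_0,h_1)$.
\begin{enumerate}
\item For every $n\ge1$ there is a $\delta>0$ with the following property. For any $m\le n$ literals, some sum of two stars with $O(n)$ terms equals $c-\delta\cdot[\text{all $m$ literals are false}]$ for a constant $c$.
\item Given a CNF formula, we can compute in polynomial time a sum of stars over its variables and a number $t$ such that the sum is at most $t$ exactly on the satisfying assignments.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\lambda\in[0,1]$ let $\psi(\lambda)$ be the minimum of $(1-\lambda)h_0+\lambda h_1$ over $\feas(h_0)\cap\feas(h_1)$. This function is concave and piecewise affine, with rational breakpoints. Let $\sigma(j)$ be the value of a star with $N$ terms of which $j$ evaluate to $h_1$. Then $\sigma(j)=N\psi(j/N)$ for $0<j<N$, and $\sigma(0)=N\min h_0$. We choose $N=O(n)$, an integer $j_0\ge0$ with $j_0+n+1<N$, an affine function $L$, and $\delta>0$ such that
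\[
\sigma(j_0)=L(j_0)-\delta\qquad\text{and}\qquad \sigma(j)=L(j)\quad\text{for } j_0<j\le j_0+n+1 .
\]

Case 1: $\psi$ has a breakpoint $\lambda\in(0,1)$. Take $N$ such that $\lambda N$ is an integer and both pieces meeting at $\lambda$ are longer than $(n+1)/N$. Put $j_0=\lambda N-1$, and let $\delta$ be the drop in slope at $\lambda$.

Case 2: $\psi$ is affine. As there is no common minimizer, $\psi(0)+\psi(1)=2\psi(1/2)>\min h_0+\min h_1$. Exchanging $h_0$ and $h_1$ does not change the set of stars, so we may assume $\psi(0)>\min h_0$. Take $N=n+2$, $j_0=0$ and $\delta=N(\psi(0)-\min h_0)$.

The first star uses the $m$ literals and $j_0$ ones. The second uses the negated literals and $j_0+1$ ones. Both are filled up with zeros to $N$ terms. If $j$ of the literals are true, their sum is
\[
\sigma(j_0+j)+\sigma(j_0+1+m-j)=L(j_0)+L(j_0+1+m)-\delta\cdot[j=0].
\]
This proves (1). For (2), let $n$ bound the clause lengths. For each clause $\ell_1\vee\dots\vee\ell_m$ and each $i\le m$, apply (1) to $\ell_1,\dots,\ell_{i-1},\neg\ell_i$. Exactly one of these lists is all false if the clause is satisfied, and none otherwise. So the total is a known constant minus $\delta$ times the number of satisfied clauses.
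\end{proof}

\section{Alien Constraints}\label{sec:alien}

Every language $\Gamma$ gives rise to the following problem.
\begin{quote}
$\Alien$

\emph{Instance:} A network $I$ over $\Gamma$, a list $A$ of $k$ hard constraints of arity at most three on the variables of $I$, given by arbitrary tables, and a rational number $t$.

\emph{Parameter:} The integer $k$.

\emph{Question:} Is there an assignment that satisfies $A$ and has cost at most $t$ in $I$?
\end{quote}
By adding a trivial constraint we may assume $k\ge1$.

\begin{definition}
Let $f\in\cl$. Partition its arguments into $n$ blocks, and choose two tuples of values $a_i^0,a_i^1$ for the $i$-th block. Then
\[
F(s)=f(a_1^{s_1},\dots,a_n^{s_n}),\qquad s\in\{0,1\}^n,
\]
is a \emph{cube function} of $\Gamma$ of dimension $n$. It is \emph{essential} if either
\begin{enumerate}
\item[(a)] $F$ is infinite at exactly one point, or
\item[(b)] $F$ is finite everywhere and $\alt(F):=\sum_s(-1)^{|s|}F(s)\ne0$, where $|s|=\sum_i s_i$.
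\end{enumerate}
The \emph{order} $\ord(\Gamma)$ is the supremum of the dimensions of the essential cube functions.
\end{definition}

The constants show that the order is always at least $1$.

\begin{example}
Linear equations of arbitrary length over a finite field have order $1$, and 2CNF clauses have order $2$. For $r\ge2$, negative clauses of width at most $r$, together with all finite nondecreasing Boolean cost functions of arity at most $r$, have order $r$. Here every variable that is not forced is best set to $0$. Horn clauses of width three express negative clauses of every width, so their order is infinite. The order is also infinite for the cut function $[x\ne y]$, and for implication together with the unary cost $x$. Both facts follow from Lemma~\ref{lem:necessary} below. \hfill$\dashv$
\end{example}

\begin{theorem}\label{thm:main}
Let $\Gamma$ be an effective language over a finite domain.
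\begin{enumerate}
\item If $\ord(\Gamma)=d$ is finite, then $\Alien$ has a polynomial kernel. If moreover $\Gamma$ has small costs, the problem has a compression of size $O(k^{d+1})$.
\item For every integer $n$ with $2\le n\le\ord(\Gamma)$ and every $0<\varepsilon<n$, the problem has no compression of size $O(k^{n-\varepsilon})$ unless $\NP=\coNP$.
\end{enumerate}
In particular, if $\NP\ne\coNP$, there is a polynomial kernel if and only if $\ord(\Gamma)$ is finite.
\end{theorem}

\subsection{Kernel Lower Bounds}\label{sec:lower}

Our reductions to $\Alien$ rely on three observations.

First, we may use $\Gamma^+$. Constants are replaced by equalities with $|D|$ global variables, whose values are fixed by $|D|$ alien constraints. Equalities are then removed by identifying variables.

Second, we may use weights in a fixed gadget. Raising its zero weights to small positive rationals keeps the feasible set of the expressed function and changes its values arbitrarily little. So essential cube functions stay essential, and conflicts stay conflicts. We then scale the weights to integers and repeat constraints accordingly.

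Third, we may add to the objective a cube function evaluated at literals and truth values, at the price of $O(1)$ alien constraints per Boolean variable. For each Boolean variable $z$ and all $a,b\in D$, introduce a variable $z^{ab}$ and the alien constraint $(z,z^{ab})\in\{(0,a),(1,b)\}$. For each use of the cube function, take a fresh copy of the network that expresses it. Consider an argument that has the values $a$ and $b$ in the two tuples of its block. Equate it with $z^{ab}$ if the block receives the literal $z$, and with $z^{ba}$ if it receives $\neg z$. If the block receives a truth value, use a constant.

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Every essential cube function of dimension at least $2$ has an essential restriction to a facet. In case (a) take a facet through the infinite point. In case (b) note that $\alt(F)$ is the difference of the alternating sums on two opposite facets. Hence there is an essential cube function $F$ of dimension exactly $n$, and it has essential restrictions of all smaller positive dimensions.

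We reduce from $\HS$, with one Boolean variable per vertex. The size bound is checked by a circuit with $O(\nu)$ binary gates, each of which becomes an alien constraint. It remains to express the hyperedges.

In case (a), negate inputs so that $F$ is infinite exactly at $\mathbf 0$. Place a copy of $F$ on every hyperedge, and let $t$ be the sum of the largest finite values of the copies.

In case (b), let $S\subseteq\{1,\dots,n\}$ be nonempty and put $\chi_S(s)=(-1)^{\sum_{i\in S}s_i}$. Let $F_S$ be an essential restriction of $F$ of dimension $|S|$. Then
\[
\sum_{u\in\{0,1\}^S,\ |u|\text{ even}}F_S(s_S\oplus u)=\frac12\sum_{u\in\{0,1\}^S}F_S(u)+\frac12\alt(F_S)\,\chi_S(s).
\]
Summing over odd $|u|$ instead reverses the sign of the last term. So, up to an additive constant, we obtain a positive multiple of each $\chi_S$. Since $[s=\mathbf 0]=2^{-n}\sum_S\chi_S(s)$, some fixed sum of copies of $F$ equals $c+\delta\cdot[s=\mathbf 0]$ with $\delta>0$. Place this sum on every hyperedge, and let $t$ be $c$ times the number of hyperedges.

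In both cases the instance is equivalent to the given one and has $k=O(\nu)$. Theorem~\ref{thm:tool} completes the proof.
\end{proof}

\noindent\emph{Remark:} In this construction, different hypergraphs give different functions $\opt_{I,X}$ on the $O(\nu)$ variables $z^{ab}$. Thus any exact description of these functions needs $\Omega(|X|^n)$ bits in the worst case, without any complexity assumption.

\subsection{The Structure of Languages of Finite Order}

The order only inspects cubes with at most one infeasible point, and the feasible set of an expressible function need not contain any large cube. The following property allows us to control such functions nevertheless.

\begin{definition}
A language $\Gamma$ has \emph{common minimizers} if there are no $f(x,y)\in\cl$ and values $a,b$ for $x$ such that $(f(a,\cdot),f(b,\cdot))$ is a conflict. Here $x$ and $y$ are tuples of arguments.
\end{definition}

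\begin{lemma}\label{lem:many}
Let $\Gamma$ have common minimizers and let $f\in\cl$. If $f(a_1,\cdot),\dots,f(a_m,\cdot)$ are finite at a common point, then they have a common minimizer.
\end{lemma}
\begin{proof}
The case $m=1$ is trivial. By induction the first $m-1$ functions have a common minimizer, so every minimizer of their sum minimizes each of them. Apply the definition to $\sum_{i<m}f(x_i,y)$ and the values $(a_1,\dots,a_{m-1})$ and $(a_m,\dots,a_m)$.
\end{proof}

\begin{lemma}\label{lem:necessary}
A language of finite order $d$ has common minimizers and a $(d+1)$-edge polymorphism.
\end{lemma}
\begin{proof}
Suppose $(f(a,\cdot),f(b,\cdot))$ is a conflict. Sums of its stars are cube functions: give every term its own copy of $x$, and either fix this copy or put it into the block of the variable that controls the term. Lemma~\ref{lem:star}(1) then yields essential cube functions of every dimension, a contradiction.

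Now put $\ell=d+1$. For $u\in\{0,1\}^\ell$, let $F(u)=0$ if some polymorphism $g$ satisfies $g((a_{s_i})_{s\ne\mathbf 0})=a_{u_i}$ for all $i,a_0,a_1$, and let $F(u)=\infty$ otherwise. This is a cube function, because the set of polymorphisms of arity $2^\ell-1$ is expressible. Its $i$-th block lists the coordinates $(a_{s_i})_{s\ne\mathbf 0}$ for all $a_0,a_1\in D$. For $u\ne\mathbf 0$, the projection onto the argument $u$ shows $F(u)=0$. As $F$ is not essential, also $F(\mathbf 0)=0$. So there is an $\ell$-cube polymorphism, and hence an $\ell$-edge polymorphism.
\end{proof}

A \emph{polynomial of degree at most $d$} on $D^n$ is a rational linear combination of the functions $[x_S=\alpha]$, where $S$ is a set of at most $d$ coordinates and $\alpha\in D^S$. For $d<0$ only the zero function qualifies.

\begin{theorem}\label{thm:degree}
If $\ord(\Gamma)=d$ is finite, then every $f\in\cl$ agrees on $\feas(f)$ with a polynomial of degree at most $d$.
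\end{theorem}
\begin{proof}
We prove a stronger statement. Let $f(x,u)\in\cl$, where $x$ has $n$ entries and $u$ has $j$ entries. Choose values $u_i^0,u_i^1\in D$ for $1\le i\le j$, and write $u^s=(u_1^{s_1},\dots,u_j^{s_j})$. Put
\[
\Delta(x)=\sum_{s\in\{0,1\}^j}(-1)^{|s|}f(x,u^s),
\]
defined for those $x$ at which all terms are finite. We claim that, where defined, $\Delta$ agrees with a polynomial of degree at most $d-j$. The theorem is the case $j=0$.

If $j>d$, then each $\Delta(x)$ is the alternating sum of a finite cube function of dimension $j$, and so it is zero. For $j\le d$ we use induction on $n$, simultaneously for all $j$. The case $n=0$ is trivial.

Let $n\ge1$, write $x=(x',x_n)$, and put $f'(x',u)=\min_{x_n}f(x',x_n,u)$. For $a\in D$, consider all pairs $(x',u)$ with $f(x',a,u)<\infty$. The corresponding functions $f(x',\cdot,u)$ are all finite at $a$. By Lemmas~\ref{lem:many} and~\ref{lem:necessary} there is a value $a^*$, depending only on $f$ and $a$, such that
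\[
f(x',a,u)<\infty\quad\Longrightarrow\quad f(x',a^*,u)=f'(x',u)<\infty .
\]
Define
\[
\Delta'(x')=\sum_s(-1)^{|s|}f'(x',u^s),\qquad
\Delta_a(x')=\sum_s(-1)^{|s|}\bigl(f(x',a,u^s)-f(x',a^*,u^s)\bigr).
\]
If $\Delta(x',a)$ is defined, then all terms of these two sums are finite, and $\Delta(x',a)=\Delta'(x')+\Delta_a(x')$.

The induction hypothesis applies to $\Delta'$ and gives a polynomial $p'$ of degree at most $d-j$. It also applies to $\Delta_a$, if we regard $x_n$ as a $(j+1)$-st entry of $u$ with the values $a$ and $a^*$. This gives a polynomial $p_a$ of degree at most $d-j-1$. Hence $\Delta$ agrees with $p'(x')+\sum_a[x_n=a]\,p_a(x')$, which has degree at most $d-j$.
\end{proof}

\subsection{A Polynomial Kernel for Languages of Finite Order}

Let $\Gamma$ be effective and of finite order $d$, and fix a $(d+1)$-edge polymorphism $e$. We describe feasible sets by the method of Idziak et al.~\cite{IMMVW}. Their Lemma~3.5 provides operations $\mu$ and $\rho$, composed from $e$, that satisfy among other identities $\rho(a,b,b)=a$ and $\rho(a,a,b)=\mu(a,b)$.

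Let $R\subseteq D^n$ be closed under $e$. A \emph{fork} of $R$ is a triple $(i,a,b)$ with $\mu(a,b)=b$ for which two tuples of $R$ agree before position $i$ and have the values $a$ and $b$ there. A \emph{compact representation} of $R$ consists of two such tuples for each fork, and of one tuple of $R$ extending each element of each projection of $R$ onto at most $d$ coordinates. It has $O(n^d)$ tuples.

\begin{theorem}[{\cite[Theorem 3.10 and Section 4]{IMMVW}}]\label{thm:immvw}
A compact representation of $R$ generates $R$ under $e$. From it one can compute in polynomial time a compact representation of the intersection of $R$ with a constraint $x_i=x_j$ or $x_i=a$.
\end{theorem}

In particular, a compact representation gives a polynomial-time \emph{extension test}, which decides whether a partial assignment extends to a tuple of $R$. The next proof uses the converse, by an argument that goes back to Bulatov and Dalmau~\cite{BD}.

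\begin{lemma}\label{lem:compact}
Given a network over $\Gamma$ and a set $X$ of variables, we can compute in polynomial time a compact representation of the projection onto $X$ of the set of feasible assignments.
\end{lemma}
\begin{proof}
We first show that an extension test for an $e$-closed relation $R$ yields a compact representation. Extensions can be constructed one coordinate at a time, which provides the tuples needed for the projections. Given $(i,a,b)$ with $\mu(a,b)=b$, find any $w\in R$ with $w_i=a$, and try to extend $(w_1,\dots,w_{i-1},b)$. This succeeds whenever $(i,a,b)$ is a fork: if $u,v$ witness the fork, then $\rho(w,u,v)$ is such an extension.

Now form the product of the relations $\feas(f)$, one for each constraint, and of one copy of $D$ for each variable. As $\Gamma$ is effective, the product has an extension test, so we obtain a compact representation of it. Using Theorem~\ref{thm:immvw}, equate each argument of each constraint with its variable. The result gives an extension test for the feasible assignments, and hence for their projection onto $X$. Apply the first paragraph once more.
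\end{proof}

Let $\Phi(x)$ be the vector of all values $[x_S=\alpha]$ with $|S|\le d$. It has $O(n^d)$ entries. We call $P\subseteq R$ an \emph{interpolation set} if the vectors $\Phi(x)$, $x\in P$, form a basis of the rational span of $\Phi(R)$. Two polynomials of degree at most $d$ that agree on $P$ agree on $R$. We find such a set by a span computation of the kind used for weighted tree automata~\cite{Seidl}.

\begin{lemma}\label{lem:span}
An interpolation set of $R$ can be computed in polynomial time from a compact representation of $R$.
\end{lemma}
\begin{proof}
Start with an interpolation set $P$ of the representation itself. As long as there are $x^0,\dots,x^{d+1}\in P$ such that $\Phi(e(x^0,\dots,x^{d+1}))$ lies outside the span $W$ of $\Phi(P)$, add $e(x^0,\dots,x^{d+1})$ to $P$. Each step increases $\dim W$, so the process takes polynomial time.

For all tuples $x^0,\dots,x^{d+1}$ we have
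\[
[e(x^0,\dots,x^{d+1})_S=\alpha]=\sum_{e(\alpha^0,\dots,\alpha^{d+1})=\alpha}\ \prod_{i=0}^{d+1}[x^i_S=\alpha^i].
\]
Thus $\Phi(e(x^0,\dots,x^{d+1}))$ is a multilinear function of $\Phi(x^0),\dots,\Phi(x^{d+1})$. When the process stops, this function maps all tuples of basis vectors of $W$ into $W$, and so it maps $W^{d+2}$ into $W$. Therefore $\{x:\Phi(x)\in W\}$ is closed under $e$. This set contains the representation, and hence all of $R$.
\end{proof}

\begin{proposition}\label{prop:summary}
Let $\Gamma$ be effective and of finite order $d$. Given a network $I$ over $\Gamma$ and a set $X$ of variables, we can compute in polynomial time a compact representation of $R=\feas(\opt_{I,X})$ and a polynomial of degree at most $d$ that agrees with $\opt_{I,X}$ on $R$.
\end{proposition}
\begin{proof}
Order the variables as $v_1,\dots,v_n$, with those of $X$ first. Let $f_i=\opt_{I,(v_1,\dots,v_i)}$ and $R_i=\feas(f_i)$. Lemmas~\ref{lem:compact} and~\ref{lem:span} give a compact representation and an interpolation set $P_i$ of each $R_i$.

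For $i=n,n-1,\dots,|X|$ we evaluate $f_i$ on $P_i$, and solve a linear system to find a polynomial $p_i$ of degree at most $d$ with these values. By Theorem~\ref{thm:degree} the system is solvable, and every solution agrees with $f_i$ on all of $R_i$. To evaluate $f_n$ we add up the constraints. For $i<n$ we use
\[
f_i(x)=\min\{\,p_{i+1}(x,a): a\in D,\ (x,a)\in R_{i+1}\,\}.
\]
Each system has a $0/1$ matrix, and its right-hand sides are costs of actual assignments. So the bit lengths stay polynomial throughout.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Let $X$ be the set of the at most $3k$ variables that occur in $A$. Proposition~\ref{prop:summary} gives a compact representation of $R$ and a vector $w$ with $M=O(k^d)$ entries. The instance is positive if and only if some $x\in R$ satisfies $A$ and $w\cdot\Phi(x)\le t$.

Given $z\in\mathbb Q^m$ and an integer $N$, the algorithm of Frank and Tardos~\cite{FT} computes in polynomial time an integer vector $\bar z$, with $O(m^3+m^2\log N)$ bits per entry, such that $z\cdot b$ and $\bar z\cdot b$ have the same sign for all integer vectors $b$ with $\|b\|_1<N$. Apply it to $z=(w,t)$ with $N=M+2$. This preserves the condition $w\cdot\Phi(x)\le t$ for every $x$.

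We now have an equivalent question of size polynomial in $k$. It belongs to $\NP$, since membership in $R$ can be tested by Theorem~\ref{thm:immvw}. Reduce it to 3SAT and write each clause as an alien constraint, reading nonzero values as true. Together with a network without constraints and the bound $0$, this is a polynomial kernel.

Finally, suppose that $\Gamma$ has small costs. If the input is longer than $2^k$, we can try all assignments to $X$ in polynomial time and output the answer. Otherwise all finite costs of assignments are integers with $O(k)$ bits, and we may round and truncate $t$ to such an integer. Output $A$, $t$, the compact representation of $R$, an interpolation set of $R$, and the values of $\opt_{I,X}$ on that set. These data determine the answer. They consist of $O(k^d)$ items with $O(k)$ bits each.
\end{proof}

\section{Finite Languages}\label{sec:finite}

The definition of the order quantifies over all networks. We now show that the two necessary conditions of Lemma~\ref{lem:necessary} are also sufficient when the soft constraints have bounded arity. The key is the following lemma, which is proved in the appendix.

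\begin{lemma}\label{lem:arity}
Suppose $\Gamma$ has common minimizers and its soft members have arity at most $r$. Then $\alt(F)=0$ for every everywhere finite cube function $F$ of dimension greater than $r\log_2|D|$.
\end{lemma}

\begin{theorem}\label{thm:criterion}
Let $\Gamma$ be a language whose soft members have arity at most $r$. Then $\ord(\Gamma)$ is finite if and only if $\Gamma$ has common minimizers and an $\ell$-edge polymorphism for some $\ell$. In that case $\ord(\Gamma)\le\max\{\ell-1,\ r\log_2|D|\}$.
\end{theorem}
\begin{proof}
Necessity is Lemma~\ref{lem:necessary}. Conversely, Lemma~\ref{lem:arity} bounds the dimension in case (b). An essential cube function of type (a) and dimension at least $\ell$ gives, by restricting and negating inputs, one of dimension $\ell$ that is infinite only at $\mathbf 0$. But an $\ell$-cube polymorphism maps the tuples at the other $2^\ell-1$ points to the tuple at $\mathbf 0$, which is therefore feasible.
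\end{proof}

For finite languages we can strengthen the lower bound so that it also addresses Turing kernels. For hard constraints we follow the route from non-modularity to hardness taken in~\cite{BCV,CV} for formula comparison and learning. We use two results from universal algebra.
\begin{itemize}
\item A variety is congruence modular if the following \emph{shifting property} holds in all its algebras~\cite{Gumm}: whenever $\alpha,\beta,\gamma$ are congruences with $\alpha\cap\beta\subseteq\gamma$, and $a\mathrel\alpha b$, $a'\mathrel\alpha b'$, $a\mathrel\beta a'$, $b\mathrel\beta b'$ and $b\mathrel\gamma b'$, then $a\mathrel\gamma a'$.
\item If the algebra of all polymorphisms of finitely many relations on a finite set generates a congruence modular variety, then it has few subpowers~\cite{Barto}, and hence an edge operation~\cite{BIMMVW}.
\end{itemize}

\begin{theorem}\label{thm:turing}
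Let $\Gamma$ be a finite language of infinite order. Then there is a polynomial parameter transformation from $\SATv$ to $\Alien$. Hence the latter has no polynomial Turing kernel unless $\SATv$ has one.
\end{theorem}
\begin{proof}
If $\Gamma$ does not have common minimizers, the transformation is given by Lemma~\ref{lem:star}(2) and the observations of Section~\ref{sec:lower}. By Theorem~\ref{thm:criterion} we may therefore assume that $\Gamma$ has no edge polymorphism.

View binary operations on $D$ as tuples indexed by $D^2$, and let $x$ and $y$ denote the two projections. The relation
\[
S=\bigl\{\bigl(g(x,x,y,y,y),\ g(x,y,x,y,x),\ g(x,y,x,y,y)\bigr): g\text{ a 5-ary polymorphism}\bigr\}
\]
is expressible. Taking projections for $g$, we see that it contains $(x,x,x)$, $(x,y,y)$, $(y,x,x)$, $(y,y,y)$ and $(y,x,y)$. Let $G$ be the digraph with an arc from $c$ to $c'$ whenever $(x,c,c')\in S$.

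We claim that $G$ has no path from $x$ to $y$. Such a path would give polymorphisms $g_1,\dots,g_m$ satisfying the identities
\begin{align*}
g_i(x,x,y,y,y)&=x, & g_i(x,y,x,y,y)&=g_{i+1}(x,y,x,y,x),\\
g_1(x,y,x,y,x)&=x, & g_m(x,y,x,y,y)&=y .
\end{align*}
These hold throughout the variety generated by the polymorphism algebra. In the situation of the shifting property, put $u_i=g_i(a,a',b,b',b)$ and $v_i=g_i(a,a',b,b',b')$. Then $u_i\mathrel\gamma v_i$. Modulo $\beta$, both elements equal $g_i(a,a,b,b,b)=a$. The other three identities give $a\mathrel\alpha u_1$, $v_i\mathrel\alpha u_{i+1}$ and $v_m\mathrel\alpha a'$. All these pairs therefore lie in $\alpha\cap\beta\subseteq\gamma$, and $a\mathrel\gamma a'$ follows. By the two cited results $\Gamma$ has an edge polymorphism, a contradiction.

For $z_1,\dots,z_m\in\{x,y\}$ consider the chain
\[
c_0=x,\quad S(z_1,c_0,c_1),\ \dots,\ S(z_m,c_{m-1},c_m),\quad c_m=y .
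\]
By the claim it is infeasible if all $z_i$ equal $x$. If some $z_i$ equals $y$, it is satisfied by $c_j=x$ for $j<i$ and $c_j=y$ for $j\ge i$. So a clause of width $m$ is a cube function expressed by $O(m)$ constraints. We add one chain for each clause of the given formula and choose $t$ larger than every finite cost. The number of alien constraints is linear in the number of Boolean variables.
\end{proof}

We turn to recognizing the languages of finite order. The proof uses linear programming duality in the manner of Cohen, Cooper and Jeavons~\cite{CCJ}.

\begin{proposition}
It is decidable whether a given finite language has finite order.
\end{proposition}
\begin{proof}
We decide the two conditions of Theorem~\ref{thm:criterion}. If the finite digraph $G$ of the last proof has a path from $x$ to $y$, there is an edge polymorphism. If not, the chains show that the order is infinite.

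Let $\mathcal P$ be the set of pairs $(g,h)$ of 4-ary polymorphisms such that, for all $a,b,c\in D$,
\[
g(a,b,a,b)=a,\qquad h(a,b,a,b)=b,\qquad g(a,b,c,c)=h(a,b,c,c).
\]
It contains the pair $(\pi_3,\pi_4)$ of projections. We claim that $\Gamma$ has common minimizers if and only if some probability distribution on $\mathcal P$ satisfies
\begin{equation}\label{eq:lp}
\mathbb E\bigl[f(g(\tau))+f(h(\tau))\bigr]\le f(\tau_1)+f(\tau_2)
\end{equation}
for all $f\in\Gamma$ and $\tau=(\tau_1,\dots,\tau_4)\in\feas(f)^4$. This is a finite linear program.

Suppose there is such a distribution, and consider a weighted network with lists of variables $X$ and $Y$. Let $\tau_1$ and $\tau_2$ be optimal assignments subject to $X=a$ and $X=b$, respectively. Let $\tau_3$ and $\tau_4$ be feasible assignments with $X=a$ and $X=b$, respectively, that agree on $Y$. For $(g,h)\in\mathcal P$, the assignments $g(\tau)$ and $h(\tau)$ are feasible, give $X$ the values $a$ and $b$, and agree on $Y$. By~\eqref{eq:lp}, for some pair their total cost is at most that of $\tau_1$ and $\tau_2$. Then both are optimal, and their restriction to $Y$ is a common minimizer.

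Suppose there is no such distribution. By duality there are rational weights $w_{f,\tau}\ge0$ such that $\kappa(g)=\sum_{f,\tau}w_{f,\tau}f(g(\tau))$ satisfies
\[
\kappa(g)+\kappa(h)>\kappa(\pi_1)+\kappa(\pi_2)\qquad\text{for all }(g,h)\in\mathcal P .
\]
Now $\kappa$ is the cost of a weighted network over $\Gamma^+$ with variable set $D^4$, whose feasible assignments are the 4-ary polymorphisms. Let $X$ list the variables $(a,b,a,b)$ and let $Y$ list the variables $(a,b,c,c)$. Fix $X$ once according to $\pi_1$ and once according to $\pi_2$. The two resulting optimum functions of $Y$ are finite at a common point, as $\pi_3$ and $\pi_4$ show. A common minimizer would give $(g,h)\in\mathcal P$ with $\kappa(g)\le\kappa(\pi_1)$ and $\kappa(h)\le\kappa(\pi_2)$. So the two functions form a conflict.
\end{proof}

\section{Backdoors}\label{sec:backdoor}

A backdoor variable is more powerful than an alien constraint, because it can switch arbitrarily many constraints on and off. Let $\Gamma$ be a finite language, and let $r\ge3$ exceed the arity of each of its members. We call a set $B$ of variables a (strong) \emph{$\Gamma$-backdoor} of a network if every assignment to $B$ turns every constraint into a member of $\Gamma$ or into a constant function of the remaining arguments. Constant functions play the role of satisfied or empty clauses. See~\cite{GRS} for backdoors in valued constraint satisfaction.
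\begin{quote}
$\Back$

\emph{Instance:} A network of arbitrary cost functions of arity at most $r$, given by tables, a $\Gamma$-backdoor $B$ of size $k$, and a rational number $t$.

\emph{Parameter:} The integer $k$.

\emph{Question:} Is there an assignment of cost at most $t$?
\end{quote}
The language $\Gamma$ has \emph{finite duality} if, for some $c\ge1$, every infeasible network over $\Gamma$ has an infeasible subnetwork with at most $c$ constraints (cf.~\cite{LLT}). Jansen and Kratsch~\cite{JK} relate small infeasible subinstances to kernels for graph coloring in a similar way. We call $\Gamma$ \emph{flat} if some map $h:D\to D$ sends, for every $f\in\Gamma$, every tuple of $\feas(f)$ to a minimizer of $f$.

\begin{theorem}\label{thm:backdoor}
Let $\Gamma$ be finite, and let $r\ge3$ exceed the arities in $\Gamma$. If $\Gamma$ is flat and has finite duality, then $\Back$ has a polynomial kernel. Otherwise it has none unless $\NP=\coNP$.
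\end{theorem}
\begin{proof}
Suppose both conditions hold. An assignment to $B$ has no feasible extension exactly if it makes some set of at most $c$ constraints infeasible. By inspecting all such sets we obtain $O(k^{cr})$ distinct forbidden partial assignments to $B$. If there is a feasible extension, then applying $h$ outside $B$ gives every restricted constraint its minimum value. That value depends on at most $r$ variables of $B$. So where the optimum is finite, it is given by an explicit polynomial of degree at most $r$ on $D^B$. We finish as in the proof of Theorem~\ref{thm:main}(1), putting all variables of the 3CNF formula into the backdoor.

Suppose $\Gamma$ does not have finite duality. For each $n$, take a minimal infeasible network with at least $n$ constraints, and split it into $n$ nonempty groups. Give each constraint of the $i$-th group an additional argument $z_i$. The constraint is unchanged if $z_i=0$ and identically zero otherwise. The resulting network is feasible exactly if some $z_i$ is nonzero. Placing a fresh copy on each hyperedge, and checking the size bound by a circuit within the backdoor, reduces $\HS$ to our problem with $k=O(\nu)$ and a sufficiently large $t$. As $n$ is arbitrary, Theorem~\ref{thm:tool} excludes a polynomial kernel.

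Finally, suppose $\Gamma$ is not flat. Take the variable set $D\times\{1,\dots,r|D|^{|D|}\}$, with the constraints $f((a_1,i_1),\dots,(a_q,i_q))$ for all $f\in\Gamma$, all $(a_1,\dots,a_q)\in\feas(f)$, and all distinct $i_1,\dots,i_q$. The assignment $(a,i)\mapsto a$ is feasible. No assignment gives every constraint the minimum value of its cost function: some $r$ indices would induce the same map $D\to D$, and this map would witness flatness.

Choose a minimal subnetwork that has no such assignment. Let $h_1$ be one of its constraints and $h_0$ the sum of the others. By minimality, and because no scope repeats a variable, a common minimizer of $h_0$ and $h_1$ would give all these constraints their minimum values. So $(h_0,h_1)$ is a conflict. A term $h_\ell(y)$ of a star can be built by switching the constraints of $h_0$ and $h_1$ with the variable of $\ell$, as above. Lemma~\ref{lem:star}(2) now gives a polynomial parameter transformation from $\SATv$, and Theorem~\ref{thm:tool} applies.
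\end{proof}

For $\Gamma=\{x\to y,\ x,\ \neg x\}$, long implication chains rule out finite duality, and the switched constraints are clauses of width at most three. We recover the lower bounds of~\cite{GS} for Horn and 2CNF backdoors of 3CNF formulas. Alien constraints, in contrast, separate these two classes: 2CNF has order $2$, while Horn has infinite order.

\section{Conclusion}\label{sec:conclusion}

For effective languages over a fixed finite domain, and assuming $\NP\ne\coNP$, a single invariant decides whether a network with few alien constraints has a polynomial kernel. For finite languages there are just two obstacles: the lack of an edge polymorphism, and two contexts that admit a common choice for some variables but no common optimal choice. Either obstacle lets us encode clauses of unbounded width. In this setting, Turing kernels can therefore help only if they already help for $\SATv$.

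Three questions remain open. Our lower bounds let the alien constraints range over all ternary tables, and we do not classify the case where they come from a second fixed language. Our domains are fixed, so the \textsc{AtMost-NValue} kernel of~\cite{GS} is not a special case, and an extension to unbounded ordered domains would be of interest. Finally, we do not determine the exact compression exponent between $d$ and $d+1$.

\appendix
\section{Appendix: Proof of Lemma~\ref{lem:arity}}

Throughout, $\Gamma$ has common minimizers. We view a relation between two tuples of arguments as a bipartite graph without isolated vertices. If the relation is expressible, then so is connectivity between vertices on one side, since it is defined by walks of a sufficiently large fixed length. Using constants, each side of each component is expressible as well.

\begin{claim}\label{cl:component}
Let $E\subseteq X\times Y$ be an expressible bipartite graph, and let $u\in\cl$ be finite on $Y$. For $x\in X$, the minimum of $u$ over the neighbors of $x$ equals its minimum over all vertices of $Y$ in the component of $x$.
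\end{claim}
\begin{proof}
Apply the common minimizer property to $E(x,y)+u(y)$. Two vertices of $X$ with a common neighbor have the same minimum, so the minimum is constant on each component. Every vertex of $Y$ in the component is a neighbor of some vertex of $X$ in it.
\end{proof}

\begin{claim}\label{cl:product}
Let $B$, $C$ and $T\subseteq B\times C\times Q$ be nonempty expressible relations, where $T$ projects onto $B\times C$ and onto $Q$. Let $U\in\cl$ be finite on $B\times C$, with $U(b,c)=U(b',c')$ whenever $(b,c,q),(b',c',q)\in T$. If the projection of $T$ to $B\times Q$ is connected, then $U(b,c)$ does not depend on $b$.
\end{claim}
\begin{proof}
The function $u(q)=\min\{U(b,c):(b,c,q)\in T\}$ is expressible, and $u(q)=U(b,c)$ for all $(b,c,q)\in T$. Let $C_0$ and $Q_0$ be the sides of a component of the projection of $T$ to $C\times Q$. It suffices to show that $U$ is constant on $B\times C_0$.

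Call $b\in B$ \emph{good} if it minimizes $U(\cdot,c)$ over $B$ for every $c\in C$. Call $c\in C_0$ \emph{good} if it minimizes $U(b,\cdot)$ over $C_0$ for every $b\in B$. Good elements of both kinds exist by Lemma~\ref{lem:many}. Hence they are exactly the minimizers of the expressible functions $\sum_{c\in C}U(\cdot,c)$ over $B$ and $\sum_{b\in B}U(b,\cdot)$ over $C_0$, respectively.

Let $q\in Q_0$. Claim~\ref{cl:component}, applied to the graph between $Q$ and $B$, gives $(b_1,c_1,q)\in T$ with $b_1$ good. Applied to the graph between $Q_0$ and $C_0$, it gives $(b_2,c_2,q)\in T$ with $c_2$ good. Note that $c_1\in C_0$, because $q\in Q_0$.

Put $m(b)=\min_{c\in C_0}U(b,c)$. This is the minimum of $u$ over the neighbors of $b$ in the projection of $T\cap(B\times C_0\times Q_0)$ to $B\times Q_0$. In that graph $q$ is a common neighbor of $b_1$ and $b_2$, so $m(b_1)=m(b_2)$ by Claim~\ref{cl:component}. As $c_2$ and $b_1$ are good,
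\[
u(q)=U(b_2,c_2)=m(b_2)=m(b_1)=\min_{B\times C_0}U .
\]
Every value of $U$ on $B\times C_0$ is of the form $u(q)$ with $q\in Q_0$, so $U$ is constant there.
\end{proof}

We now prove the lemma. Let $F$ be an everywhere finite cube function of dimension $n>r\log_2|D|$. Let it come from $f=\opt_{I,X}$, where $I$ has constraints $f_j$ with weights $w_j$.

Call the weights \emph{generic} if any two feasible assignments of equal total cost give the same value to each $f_j$. The other weight vectors lie in finitely many hyperplanes. Since $\feas(f)$ does not depend on the weights and $\alt(F)$ depends continuously on them, we may assume that the weights are generic. For $x\in\feas(f)$ let $v_j(x)$ be the value of $f_j$ in an optimal assignment extending $x$. This is well defined, and $f=\sum_jw_jv_j$ on $\feas(f)$. It suffices to show that each $v_j$, restricted to the cube, is independent of some direction, for then its alternating sum vanishes.

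If $f_j$ is hard, then $v_j=0$. So let $f_j$ be soft, with a scope $Y$ of length at most $r$. Let $E$ be the expressible graph of all pairs $(x,y)$ of values that feasible assignments give to $X$ and $Y$. If $x$ and $x'$ have a common neighbor, then $\opt_{I,(X,Y)}(x,\cdot)$ and $\opt_{I,(X,Y)}(x',\cdot)$ have a common minimizer $y^*$. Therefore
\begin{equation}\label{eq:link}
v_j(x)=f_j(y^*)=v_j(x').
\end{equation}

Call a direction $i$ \emph{visible} if no $y$ is adjacent both to a point of the cube with $s_i=0$ and to one with $s_i=1$. Every point of the cube has a neighbor, and this neighbor determines $s_i$ for all visible $i$. There are at most $|D|^r$ possible neighbors, so at most $r\log_2|D|$ directions are visible. Fix a direction $i$ that is not visible.

Write $x=(b,c)$, where $b$ is the $i$-th block, and let $a^0,a^1$ be the two tuples of this block. The relations
\begin{align*}
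C&=\{c:(a^0,c),(a^1,c)\in\feas(f)\},\\
B'&=\{b:(b,c)\in\feas(f)\text{ for all }c\in C\}
\end{align*}
are expressible, and $B'\times C$ contains the cube. Join $b\in B'$ to $y$ if $((b,c),y)\in E$ for some $c\in C$. Let $B$ and $Q$ be the sides of the component of $a^0$ in this graph. As $i$ is not visible, $a^1\in B$. The relation
\[
T=\{(b,c,y): b\in B,\ c\in C,\ ((b,c),y)\in E\}
\]
is expressible, projects onto $B\times C$ and onto $Q$, and has a connected projection to $B\times Q$.

Let $\sim$ be the equivalence relation on $B\times C$ generated by having a common neighbor in $E$. It is expressible, and $v_j$ is constant on its classes by~\eqref{eq:link}. Increase $w_j$ by a rational $\varepsilon>0$ so small that no new assignment becomes optimal for any $x$. The new network expresses $f+\varepsilon v_j$. Consequently both
\[
U(x)=\min_{x'\sim x}f(x')\qquad\text{and}\qquad U^+(x)=\min_{x'\sim x}\bigl(f(x')+\varepsilon v_j(x')\bigr)=U(x)+\varepsilon v_j(x)
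\]
are expressible, finite on $B\times C$, and constant on the classes of $\sim$. By Claim~\ref{cl:product}, neither depends on $b$. Hence $v_j=(U^+-U)/\varepsilon$ does not depend on $b$ within $B\times C$. In particular, on the cube it is independent of direction $i$. This proves Lemma~\ref{lem:arity}.\qed

\end{document}
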